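# On the stability of optimal values in chance constrained programming: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Römisch and Schultz proved a Lipschitz estimate, at a given distribution and in a discrepancy distance, for the local optimal value of a chance constrained program. They assume a closed constraint multifunction, a locally Lipschitzian objective and a bounded complete local minimizing set at whose points the feasible set is pseudo-Lipschitzian in the probability level. We give a short, self-contained proof under the same hypotheses. It encloses the original and the perturbed value in one interval, whose length is bounded by a single application of the pseudo-Lipschitz property.

---

The subject of this note is the program

$$\min\{f(x):\ x\in\mathbb R^m,\ \mu(\{z\in\mathbb R^s:\ x\in X(z)\})\ge p_0\}. \tag{1}$$

Its data are an objective $f:\mathbb R^m\to\mathbb R$, a multifunction $X$ from $\mathbb R^s$ to $\mathbb R^m$, a level $p_0\in(0,1)$ and an element $\mu$ of the set $\mathcal P(\mathbb R^s)$ of Borel probability measures. The question is how far a local optimal value of (1) can move when $\mu$ is replaced by a nearby measure $\nu$.

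Römisch and Schultz [12, Theorem 7] bound this change by a multiple of a discrepancy between $\mu$ and $\nu$, under the hypotheses of Theorem 5 below. The proof is carried out in [13] and rests on Klatte's stability theorem for parametric programs [4]. Extensions to wider classes of stochastic programs are given in [3], [8], [11], and the underlying parametric theory is developed further in [5], [6]. The usual argument first transfers the regularity assumption from the level to the measure. It then obtains existence and upper semicontinuity of the perturbed solutions from Berge's theory, makes the local constants uniform over the solution set, and proves an upper and a lower estimate separately. Short proofs of such one-sided estimates appear in [14, Propositions 1.2–1.4]. The lower estimates there, however, either assume an upper Lipschitzian feasible-set mapping or concern only a small ball around one minimizer.

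The proof given here needs none of these four steps. We keep $\mu$ fixed and compare the programs at the levels $p_0-t$ and $p_0+t$, where $t$ is the distance from $\mu$ to $\nu$. Both optimal values of interest lie between the values of these two programs. A minimizer at the lower level is automatically no more expensive than a solution of (1), so as $t\to0$ such minimizers cluster at solutions. Moving one of them directly to the upper level bounds the whole gap.

The ingredients are known. The first inclusion in Lemma 1(a) occurs in the proof of [12, Proposition 1]. Bounds obtained by shifting the level are familiar from sample approximation [2], [7]. The closedness and subsequence arguments in Lemma 1(b), (c) are standard (cf. [1], [13]). What we contribute is their combination into a single estimate, which we have not met in the literature. The proof of the main result, Theorem 5, uses only Lemma 1. For completeness we also derive the qualitative statement of [12] (Proposition 2) and its application to random right-hand sides (Corollary 7). No result from the references is used in any proof.

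We adopt the notation of [12]. For $x\in\mathbb R^m$, $p\in\mathbb R$ and $\nu\in\mathcal P(\mathbb R^s)$ put

$$X^-(x):=\{z:\ x\in X(z)\},\qquad C_p(\nu):=\{x:\ \nu(X^-(x))\ge p\}.$$

Fix a class $\mathcal B_0$ of Borel sets containing every $X^-(x)$, and let

$$\alpha(\mu,\nu):=\sup_{B\in\mathcal B_0}|\mu(B)-\nu(B)|.$$

It will not matter whether $\alpha$ separates measures. For $V\subseteq\mathbb R^m$ with closure $\operatorname{cl}V$, the localized optimal value and solution set are

$$\varphi_V(\nu):=\inf\{f(x):\ x\in C_{p_0}(\nu)\cap\operatorname{cl}V\},$$

$$\psi_V(\nu):=\{x\in C_{p_0}(\nu)\cap\operatorname{cl}V:\ f(x)=\varphi_V(\nu)\},$$

with $\inf\emptyset=+\infty$. If $V$ is open and $\emptyset\ne\psi_V(\nu)\subseteq V$, then $\psi_V(\nu)$ is called a *complete local minimizing (CLM) set* with respect to $V$ (cf. [9]). The mapping $\psi_V$ is *upper semicontinuous* (usc) at $\mu$ if every open set containing $\psi_V(\mu)$ contains $\psi_V(\nu)$ as soon as $\alpha(\mu,\nu)$ is small enough.

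Let $x_0\in C_{p_0}(\mu)$. The mapping $p\mapsto C_p(\mu)$ is *locally lower semicontinuous* (locally lsc) at $(x_0,p_0)$ if $\operatorname{dist}(x_0,C_p(\mu))\to0$ as $p\to p_0$. It is *pseudo-Lipschitzian* at $(x_0,p_0)$ (cf. [10]) if there are neighbourhoods $U$ of $p_0$ and $W$ of $x_0$ and a constant $\ell>0$ such that

$$p',p''\in U,\ \ x\in C_{p'}(\mu)\cap W\quad\Longrightarrow\quad \|y-x\|\le\ell\,|p'-p''|\ \text{ for some }y\in C_{p''}(\mu). \tag{2}$$

The choice $p'=p_0$, $x=x_0$ shows that the second property implies the first.

Our standing hypothesis is the following.

**(H)** $X$ has closed graph, $f$ is continuous, $V$ is bounded and open, and $\psi_V(\mu)$ is a CLM set with respect to $V$.

**Lemma 1:**

*Assume (H).*

*(a) If $\alpha(\mu,\nu)\le t$, then $C_{p_0+t}(\mu)\subseteq C_{p_0}(\nu)\subseteq C_{p_0-t}(\mu)$.*

*(b) All sets $C_p(\nu)\cap\operatorname{cl}V$ are compact.*

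*(c) If $t_n\to0$, $x_n\in C_{p_0-t_n}(\mu)\cap\operatorname{cl}V$ and $\limsup f(x_n)\le\varphi_V(\mu)$, then a subsequence of $(x_n)$ converges to a point of $\psi_V(\mu)$.*

**Proof:**

Part (a) holds because $|\mu(X^-(x))-\nu(X^-(x))|\le t$ for every $x$.

Let $x_n\to\bar x$. Since each $X(z)$ is closed, a point $z$ lying in infinitely many $X^-(x_n)$ lies in $X^-(\bar x)$. Thus the sets $\bigcup_{j\ge n}X^-(x_j)$ decrease to a subset of $X^-(\bar x)$, and for every $\nu$

$$\limsup\nu(X^-(x_n))\le\nu(X^-(\bar x)). \tag{3}$$

So $C_p(\nu)$ is closed, which gives (b).

In (c), some subsequence converges to a point $\bar x\in\operatorname{cl}V$. By (3) we have $\bar x\in C_{p_0}(\mu)$, and by continuity $f(\bar x)\le\varphi_V(\mu)$. Hence $\bar x\in\psi_V(\mu)$. □

The qualitative result [12, Proposition 1] follows directly.

**Proposition 2:**

*Assume (H), and let $p\mapsto C_p(\mu)$ be locally lsc at $(x_0,p_0)$ for some $x_0\in\psi_V(\mu)$. Then, with respect to $\alpha$,*

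*(i) $\varphi_V$ is continuous at $\mu$ and $\psi_V$ is usc at $\mu$;*

*(ii) $\psi_V(\nu)$ is a CLM set with respect to $V$ for all $\nu$ sufficiently close to $\mu$.*

**Proof:**

Let $t_n:=\alpha(\mu,\nu_n)\to0$. For large $n$ there are points $y_n\in C_{p_0+t_n}(\mu)\cap V$ with $y_n\to x_0$. By Lemma 1(a), (b), the set $C_{p_0}(\nu_n)\cap\operatorname{cl}V$ contains $y_n$ and is compact, so $\psi_V(\nu_n)\neq\emptyset$.

Choose any $x_n\in\psi_V(\nu_n)$. Then $x_n\in C_{p_0-t_n}(\mu)\cap\operatorname{cl}V$ and $f(x_n)\le f(y_n)\to\varphi_V(\mu)$. By Lemma 1(c), each subsequence of $(x_n)$ has a further subsequence converging to a point of $\psi_V(\mu)$. Therefore $\varphi_V(\nu_n)=f(x_n)\to\varphi_V(\mu)$, and $x_n$ eventually lies in any given open set $\Omega\supseteq\psi_V(\mu)$. As $(\nu_n)$ and $(x_n)$ were arbitrary, this proves (i), and the choice $\Omega=V$ proves (ii). □

**Remark 3:**

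The statements in [12] ask that $\psi_V(\mu)$ be a CLM set without naming the open set to which this refers. The proof of Proposition 1 there takes it to be $V$, and so does (H). This loses nothing: a bounded CLM set $M$ with respect to an open set $Q$ equals $\psi_V(\mu)$ for every bounded open $V$ with $M\subseteq V\subseteq Q$. Moreover, the results would be false without the inclusion $\psi_V(\mu)\subseteq V$, as the next example shows.

**Example 4:**

Take $m=s=1$, $X(z)=[z,\infty)$, $f(x)=x$, $p_0=\frac12$ and $V=(0,\frac12)$. Let $\mathcal B_0$ consist of the half-lines $(-\infty,x]$, and let $\mu$ be uniform on $[0,1]$. Then $C_p(\mu)=[p,\infty)$ for $0<p<1$, so (2) holds, and $\psi_V(\mu)=\{\frac12\}$ is a CLM set with respect to $\mathbb R$. For $\nu$ uniform on $[t,1+t]$, $0<t<1$, we have $\alpha(\mu,\nu)=t$ but $\varphi_V(\nu)=+\infty$.

We come to the main result, [12, Theorem 7].

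**Theorem 5:**

*Assume (H). Let $f$ be locally Lipschitzian, and let $p\mapsto C_p(\mu)$ be pseudo-Lipschitzian at $(x_0,p_0)$ for every $x_0\in\psi_V(\mu)$. Then there are $L>0$ and $\delta>0$ such that*

$$|\varphi_V(\mu)-\varphi_V(\nu)|\le L\,\alpha(\mu,\nu)\qquad\text{for all }\nu\in\mathcal P(\mathbb R^s)\text{ with }\alpha(\mu,\nu)<\delta.$$

**Proof:**

Put $v(p):=\inf\{f(x):\ x\in C_p(\mu)\cap\operatorname{cl}V\}$. For $t=\alpha(\mu,\nu)$, Lemma 1(a) places both $\varphi_V(\mu)$ and $\varphi_V(\nu)$ between $v(p_0-t)$ and $v(p_0+t)$. It is therefore enough to find $L,\delta>0$ with

$$v(p_0+t)\le v(p_0-t)+Lt\qquad(0\le t<\delta). \tag{4}$$

Suppose there are none. Then for each $n\in\mathbb N$ some $t_n\in[0,1/n)$ satisfies

$$v(p_0+t_n)>v(p_0-t_n)+nt_n. \tag{5}$$

Let $x_n$ minimize $f$ on the compact set $C_{p_0-t_n}(\mu)\cap\operatorname{cl}V$. This set contains $\psi_V(\mu)$, so $x_n$ exists and $f(x_n)\le\varphi_V(\mu)$. By Lemma 1(c), $x_n\to\bar x\in\psi_V(\mu)\subseteq V$ along a subsequence, to which we now restrict $n$.

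Apply (2) at $(\bar x,p_0)$ with $p'=p_0-t_n$ and $p''=p_0+t_n$. For large $n$ it gives $y_n\in C_{p_0+t_n}(\mu)$ with $\|y_n-x_n\|\le2\ell t_n$. In particular $y_n\to\bar x$, so eventually $y_n\in V$. If $k$ is a Lipschitz constant of $f$ near $\bar x$, then for large $n$

$$v(p_0+t_n)\le f(y_n)\le f(x_n)+2k\ell t_n=v(p_0-t_n)+2k\ell t_n .$$

This contradicts (5) once $n\ge2k\ell$. □

**Remark 6:**

The hypotheses of Theorem 5 imply those of Proposition 2, so (i) and (ii) hold as well, although the proof did not use them. The constants $k$ and $\ell$ are needed at the single point $\bar x$, which is why they never have to be made uniform over $\psi_V(\mu)$. One estimate suffices because (2) allows both levels to differ from $p_0$. The separate one-sided arguments keep their use under weaker regularity conditions in which one level stays at $p_0$ (cf. [5], [6], [14]).

We close with the case of a random right-hand side,

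$$X(z):=\{x\in\mathbb R^m:\ g_i(x)\ge0\ (i=1,\dots,r),\ Ax\ge z\}, \tag{6}$$

where $A$ is an $s\times m$ matrix and the $g_i$ are continuously differentiable. Each $X^-(x)$ is empty or equal to the orthant $(-\infty,Ax]$. Taking for $\mathcal B_0$ the empty set and all orthants $(-\infty,z]$, we get $\alpha(\mu,\nu)=\sup_z|F_\mu(z)-F_\nu(z)|$, where $F_\mu$ and $F_\nu$ are the distribution functions. The following is [12, Corollary 8]. There, (2) is obtained from [10]; here we check it directly by the customary step along the Mangasarian–Fromovitz direction.

**Corollary 7:**

*Let $X$ be given by (6), and assume (H). Let $f$ be locally Lipschitzian and $F_\mu$ continuously differentiable, and put $G(x):=F_\mu(Ax)$. Suppose that each $x_0\in\psi_V(\mu)$ admits a vector $d$ with*

$$d^T\nabla g_i(x_0)>0\ \text{ whenever }g_i(x_0)=0,\qquad d^T\nabla G(x_0)>0\ \text{ if }G(x_0)=p_0 .$$

*Then the conclusions of Proposition 2 and Theorem 5 hold with $\alpha(\mu,\nu)=\sup_z|F_\mu(z)-F_\nu(z)|$.*

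**Proof:**

Only (2) has to be verified. For $p>0$ we have $C_p(\mu)=\{x:\ g_i(x)\ge0\text{ for all }i,\ G(x)\ge p\}$. Fix $x_0$ and $d$, and write $B_\rho$ for the closed ball of radius $\rho$ about $x_0$. By continuity there are $\rho>0$ and $\kappa\in(0,p_0)$ such that

- for each $i$, either $g_i>0$ on $B_{2\rho}$ or $d^T\nabla g_i>0$ on $B_{2\rho}$;
- either $G\ge p_0+\kappa$ on $B_{2\rho}$ or $d^T\nabla G\ge\kappa$ on $B_{2\rho}$.

Choose $\varepsilon\in(0,\kappa]$ with $2\varepsilon\|d\|\le\kappa\rho$. Let $p',p''\in[p_0-\varepsilon,p_0+\varepsilon]$ and $x\in C_{p'}(\mu)\cap B_\rho$, and set $y:=x+\kappa^{-1}|p'-p''|\,d$. The segment from $x$ to $y$ lies in $B_{2\rho}$. Hence $g_i(y)\ge0$ for all $i$, and either $G(y)\ge p_0+\kappa\ge p''$ or $G(y)\ge G(x)+|p'-p''|\ge p''$. So $y\in C_{p''}(\mu)$, and (2) holds with any $\ell>\|d\|/\kappa$. □
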